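# An Integral Criterion for Precise Open-Loop Control by Noisy Elastic Actuators

Claude

*Autonomous unpublished manuscript*

**Abstract.** How fast may the noise in a control signal grow with its magnitude before precise control is lost? We answer this question for open-loop control of nonlinear mechanical systems, of any dimension, that must hold a fixed posture. We assume that the actuator forces depend on position only, do not vanish at the target, and can be combined into a confining spring. We also assume growth conditions on the coefficients and a bounded initial density. Let a signal of size $\lambda\le M$ carry noise of variance $\sigma^2(\lambda)$. The optimal execution error tends to zero as $M\to\infty$ if and only if $\int_1^\infty d\lambda/S(\lambda)=\infty$, where $S$ is the convex envelope of $\sigma^2$. We determine this error up to constant factors that are independent of both $\sigma$ and $M$. In particular, Poisson noise, which had been thought to exclude precise control, permits it in these systems, with optimal error of order $1/\log M$.

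## 1. Introduction

A motor command becomes noisier as it becomes stronger. Harris and Wolpert [1] made this observation the basis of the minimum-variance theory of movement, which was developed mathematically in [2]. The noise is usually described by a dispersion index $\alpha$: a signal of mean $\lambda$ has variance proportional to $|\lambda|^{2\alpha}$, and $\alpha=1/2$ is the Poisson case.

For linear models with $\alpha<1/2$, brief strong pulses make the execution error arbitrarily small [3, 4]. Lu, Feng, Amari and Waxman [5] extended this to nonlinear systems by means of Young measures, obtaining an error $O(M^{2\alpha-1})$ for signals bounded by $M$. Their aim was a general relation between the regularity of the noise and the attainable precision. They also stated a converse, that the error stays above a positive constant when $\alpha\ge1/2$, but did not prove it for nonlinear systems.

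The converse is delicate when the actuator forces depend on position. Contracting opposing muscles together makes a limb stiffer [6], but it also adds noise. This competition has been studied by simulation [7] and by stochastic optimal open-loop control [8]. We know of no earlier result that gives its outcome for large signals, over all time courses of the control.

Here we find that outcome for every noise law. The setting is open-loop control towards a fixed target, with velocity-independent actuators. Under the assumptions of Section 2, which include the availability of a confining spring and some uncertainty in the state, a convex noise law gives

$$\text{optimal execution error}\;\asymp\;\left(\int_1^M\frac{d\lambda}{\sigma^2(\lambda)}\right)^{-1}.$$

A similar formula holds without convexity. Thus the variances $\lambda$ and $\lambda\log\lambda$ allow precise control, while $\lambda\log^2\lambda$ and $\lambda^{2\alpha}$ with $\alpha>1/2$ do not. The optimal order is attained by a co-contraction that keeps rising while the posture is held.

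Entropy limits on open-loop control were studied by Touchette and Lloyd [9]. More recently, Odajima et al. [10] bounded the kinetic temperature attainable in a trap of bounded stiffness, and Cocconi et al. [11] minimised the work done by a trap with fluctuating stiffness. Those problems have different objectives and noise models from ours. Our proofs use three classical ideas: the adiabatic invariant [12], de Bruijn's relation between entropy and Fisher information [13], and the addition of a position–momentum cross term to the energy [14]. The main new step is to divide an arbitrary control into time windows, and to compare the entropy produced at each time scale with the phase volume available at that scale.

## 2. Model and Mathematical Formulation

Let $x=(q,p)\in\mathbb R^n\times\mathbb R^n$ consist of positions and momenta. The kinetic energy is $K(q,p)=\frac12p^\top G(q)p$, where $G$ is the inverse of the inertia matrix. We study

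$$dq=G(q)p\,dt,\qquad dp=[F(q,p)-\nabla_qK]\,dt+\sum_{j=1}^m b_j(q)\left[\lambda_j(t)\,dt+\sqrt{v_j(t)}\,dW_j\right].\tag{1}$$

Here $F$ collects passive forces such as gravity and friction, $b_j$ is the force of actuator $j$ per unit signal, and the $W_j$ are independent Wiener processes.

The coefficients are smooth, $G$ and $G^{-1}$ are bounded, and

$$|b_j|\le C(1+|q|),\quad |F|\le C(1+|q|+|p|),\quad |\nabla_pF|\le C,\quad |\nabla_qF|\le C(1+|p|).$$

The initial state is independent of the $W_j$ and has finite moments of all orders. Itô's formula for powers of $1+|q|^2+K$ shows that solutions are global and have finite moments of all orders.

A *noise law* is a continuous function $\sigma^2$ on $[0,\infty)$ that vanishes at zero and is positive elsewhere. As in [5], a *control* is a deterministic Young measure, that is, a measurable family of probability measures $\eta_{j,t}$ on $[-M,M]$, with $M>1$. It enters (1) through

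$$\lambda_j(t)=\int\xi\,\eta_{j,t}(d\xi),\qquad v_j(t)=v_0+\int\sigma^2(|\xi|)\,\eta_{j,t}(d\xi).$$

Ordinary control functions correspond to Dirac measures. The constant $v_0\ge0$ represents spontaneous noise and may be zero.

The task is to hold the posture $z$ during $[T,T+R]$, where $T,R>0$. The execution error and its optimal value are

$$\mathcal E[\eta]=\int_T^{T+R}\mathbf E|q(t)-z|^2\,dt,\qquad \mathcal E^*(M)=\inf_\eta\mathcal E[\eta].$$

This error includes both bias and variance. *Precise control* means that $\mathcal E^*(M)\to0$ as $M\to\infty$.

We shall use the following hypotheses.

- **(H1)** $b_j(z)\ne0$ for every $j$, so that no actuator is noiseless at the target.
- **(H2a)** The initial state has a bounded density, which may be as concentrated as we please.
- **(H2b)** $v_0>0$ and the vectors $b_j(z)$ span $\mathbb R^n$. The initial state may then be a single point.
- **(H3)** There are weights $w_j\in[-1,1]$ and a potential $U$ with $\sum_jw_jb_j=-\nabla U$ and $(q-z)\cdot\nabla U\ge c|q-z|^2$ for all $q$. Moreover, $|q-z|\,|\nabla G(q)|$ is bounded.

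The upper bound needs only (H3). The lower bound needs (H1) and one of (H2a), (H2b). Some condition of the latter kind is necessary, since a system resting exactly at an equilibrium target needs no control.

Positive constants $c,C$ may depend on the mechanical system, $z$, $v_0$, the initial law, $T$ and $R$. Unless stated otherwise, **they do not depend on $\sigma$, $M$ or the control**. The symbol $\asymp$ means equality up to such factors.

Let $S_M$ be the greatest convex minorant of $\sigma^2$ on $[0,M]$. It is positive on $(0,M]$, and

$$g(\lambda)=S_M(\lambda)/\lambda$$

is nondecreasing. Jensen's inequality gives $v_j\ge v_0+S_M(|\lambda_j|)$. Equality is attained by a measure on the nearest points at which $S_M$ touches $\sigma^2$. For a sub-Poisson power law, these measures are the pulses of [5].

Finally, define $I_M$ and $\varepsilon_M>M^{-1/2}$ by

$$I_M=\int_1^M\frac{d\lambda}{S_M(\lambda)},\qquad\qquad \varepsilon_M\int_{\varepsilon_M^{-2}}^M\frac{d\lambda}{S_M(\lambda)}=1.\tag{2}$$

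The left side of the second equation increases continuously from $0$ to $\infty$, so $\varepsilon_M$ is unique. Clearly $\min\{1,\varepsilon_M\}\ge\min\{1,1/I_M\}$.

## 3. The Rising Co-contraction Solution

An informal calculation explains (2). Consider a unit mass on a spring of stiffness $k(t)$, driven by noise of intensity $\sigma^2(k)$. If $k$ changes slowly compared with the oscillation, the energy divided by $\sqrt k$ changes only through the noise. The position variance $\varepsilon$ is the mean energy divided by $k$, and therefore

$$\dot\varepsilon\approx-\frac{\dot k}{2k}\,\varepsilon+\frac{\sigma^2(k)}{2k}.$$

With Poisson noise the last term is independent of $k$, so a large constant stiffness does not slow the growth of the variance. A rising stiffness can stop it: the variance stays at any chosen level $\varepsilon$ provided that $\dot k=\sigma^2(k)/\varepsilon$.

Compressing the initial uncertainty to this level requires $k\approx\varepsilon^{-2}$. The time remaining before $k$ reaches $M$ is then $\varepsilon\int_{\varepsilon^{-2}}^Mdk/\sigma^2(k)$. Pulsing replaces $\sigma^2$ by $S_M$, which leads to (2).

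Appendix A proves the corresponding result for the nonlinear system. Under (H3) there is a control $\lambda_j(t)=w_jk(t)$, with $k$ nondecreasing, such that

$$\mathbf E|q(t)-z|^2\le C\min\{1,\varepsilon_M\}\qquad\text{for all }t\in[T,T+R].\tag{3}$$

For Poisson noise and large $M$, the function $k$ is a single exponential ramp.

## 4. The Limit of Control Performance

Other controls could use impulses, resonance or the nonlinear inertia of the limb. Appendix B shows that none of these improves the order of the error. Under (H1),

$$\mathcal E^*(M)\ge\begin{cases}c\min\{1,\varepsilon_M\}&\text{if (H2a) holds},\\ c\min\{1,1/I_M\}&\text{if (H2b) holds}.\end{cases}\tag{4}$$

Together, (3) and (4) give the main result.

**Main Theorem.** *Consider system (1) under (H1) and (H3).*

1. *If (H2a) holds, then $\mathcal E^*(M)\asymp\min\{1,\varepsilon_M\}$, uniformly over all noise laws and all $M>1$.*
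2. *If (H2a) or (H2b) holds, then precise control is possible if and only if*
$$\int_1^\infty\frac{d\lambda}{S(\lambda)}=\infty,\tag{5}$$
*where $S$ is the greatest convex minorant of $\sigma^2$ on $[0,\infty)$ and $1/0=\infty$.*
3. *If (H2a) or (H2b) holds and $\sigma^2$ is convex, then $\mathcal E^*(M)\asymp\big(\int_1^Md\lambda/\sigma^2(\lambda)\big)^{-1}$ for $M\ge2$. In this part the constants may depend on $\sigma$.*

*Proof.* Part 1 is immediate from (3) and (4).

For part 2, note that $S_M\downarrow S$ as $M\to\infty$. If the integral (5) converges, then $I_M$ is bounded and (4) gives a positive floor.

Suppose that it diverges. If $\liminf_{\lambda\to\infty}\sigma^2(\lambda)/\lambda=0$ then $S\equiv0$, and otherwise $S>0$ on $(0,\infty)$. In either case $\int_{\varepsilon^{-2}}^\infty d\lambda/S=\infty$ for every $\varepsilon>0$. Monotone convergence gives $\varepsilon_M\to0$, and (3) applies.

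For part 3, convexity gives $S_M=\sigma^2$ and $\sigma^2(\lambda)\ge\sigma^2(1)\lambda$ for $\lambda\ge1$. If $\varepsilon_M\le1$, then

$$I_M\le\frac1{\varepsilon_M}+\frac{2\log(1/\varepsilon_M)}{\sigma^2(1)}\le\frac C{\varepsilon_M}.$$

If $\varepsilon_M>1$, then $I_M<1$. Thus (3) gives the upper bound. The lower bound follows from (4) and $I_M\ge I_2>0$. ∎

The following table evaluates part 1 for fixed noise laws as $M\to\infty$. For $0<\alpha\le1/2$ we have $S_M(\lambda)=\kappa^2M^{2\alpha-1}\lambda$, so (2) reads $\varepsilon_M\log(M\varepsilon_M^2)=\kappa^2M^{2\alpha-1}$. The other laws in the table are convex.

| Variance $\sigma^2(\lambda)$ | Order of $\mathcal E^*(M)$ |
|---|---|
| $\kappa^2\lambda^{2\alpha}$, $0<\alpha\le1/4$ | $M^{-1/2}$ |
| $\kappa^2\lambda^{2\alpha}$, $1/4<\alpha<1/2$ | $M^{2\alpha-1}/\log M$ |
| $\kappa^2\lambda$ (Poisson) | $1/\log M$ |
| $\lambda\log^r(e+\lambda)$, $0<r<1$ | $(\log M)^{r-1}$ |
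| $\lambda\log(e+\lambda)$ | $1/\log\log M$ |
| $\lambda\log^r(e+\lambda)$, $r>1$ | $1$ |
| $\kappa^2\lambda^{2\alpha}$, $\alpha>1/2$ | $1$ |

The first row is governed by the initial uncertainty, which is absent in [5]. Every other row also holds under (H2b).

Since part 1 is uniform in the noise law, it also gives the height of the supra-Poisson floor. Uniformly in $\alpha>1/2$ and $\kappa>0$,

$$\lim_{M\to\infty}\mathcal E^*(M)\asymp\min\left\{1,\;\big[(2\alpha-1)\kappa^2\big]^{1/(4\alpha-1)}\right\}.$$

For the law $\alpha=1$ of [1] and small $\kappa$, the floor has order $\kappa^{2/3}$.

## 5. Applications and Examples

**A single joint.** Take $n=1$, $G=1$, $F=0$, $v_0=0$ and $z=0$, with two opposing actuators $b_\pm(q)=\pm1-q$ and Poisson noise. Let the initial state be a given point. The mean position satisfies

$$\ddot{\bar q}=(\lambda_+-\lambda_-)-(\lambda_++\lambda_-)\bar q.$$

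A fixed bounded control with $\lambda_+=-\lambda_-$ brings the mean to rest at zero at time $T/2$. From then on, apply the control in (3), with $w_\pm=1/2$ and $U=q^2/2$. The mean remains exactly zero, and the variance on $[T,T+R]$ is $O(1/\log M)$.

This example has the deterministic start, the exact expectation constraint and the noise model of [5], and both gains are nonzero at the target. Poisson noise therefore does not by itself exclude precise control. The general formulation in [5] also assumes a bounded state space. Ours is unbounded, as is that of the linear example in [5].

**A two-link arm with muscles.** Let $q$ be the joint angles and let $G^{-1}$ be the inertia matrix of the planar arm in [5], modified to be constant outside a bounded set containing all anatomical postures. Give joint $i$ two muscles

$$b_{i,\pm}(q)=(\theta_i^\pm-q_i)e_i,\qquad\theta_i^-<z_i<\theta_i^+.$$

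The weights $w_{i,+}=(z_i-\theta_i^-)/(\theta_i^+-\theta_i^-)$ and $w_{i,-}=1-w_{i,+}$ give $U=|q-z|^2/2$. Hence (H1) and (H3) hold, and the Main Theorem applies under (H2a) or (H2b). The optimal order is attained with nonnegative signals.

**The arm with torque motors.** For the original arm of [5], the $b_j$ are constant and span $\mathbb R^2$. With any $v_0>0$, the bound (4) gives a positive floor for the joint-angle error when $\alpha>1/2$, and an error of at least $c/\log M$ when $\alpha=1/2$. Hypothesis (H3) fails here, and we do not claim that the latter rate is attained.

## 6. Conclusions

For the open-loop elastic systems of the Main Theorem, the integral (5) decides whether precise control is possible. Two mechanisms suffice to reach the optimal order. Pulsing replaces the noise variance by its convex envelope. Rising stiffness moves uncertainty from position into momentum. By Liouville's theorem the actuators cannot remove that uncertainty, and this is the source of the lower bound.

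The precision obtained concerns position only, and for Poisson noise it is expensive: an error $\varepsilon$ requires signals of size $e^{c/\varepsilon}$. Our lower bound does not cover feedback, velocity-dependent actuators, or an exactly known initial state with no spontaneous noise.

## Appendices

Throughout, we translate coordinates so that $z=0$.

### Appendix A: Derivation of the upper bound (3)

**Theorem 1.** *Assume (H3). For every noise law and every $M>1$, there is a control with $\lambda_j=w_jk(t)$ and $k$ nondecreasing for which (3) holds. If $\sigma^2$ is convex, this control is an ordinary function.*

*Proof.* The zero control gives a bounded error, so we may assume that $\varepsilon=\varepsilon_M$ is smaller than any fixed constant. For $1\le k\le M$ we use the measures of least variance with means $w_jk$. Then $v_j\le v_0+kg(k)$. For convex $\sigma^2$ we can take Dirac measures.

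*Step 1: a Lyapunov function.* Normalise $U(0)=0$. By (H3), smoothness and the growth bound on the $b_j$,

$$U\asymp|q|^2\asymp q\cdot\nabla U,\qquad q\cdot\nabla U=2U+O(|q|^3)\quad(q\to0).$$

Put $P=p/\sqrt k$. In this appendix $K$ means $K(q,P)$, and

$$h=K+U(q),\qquad\chi=\frac{\sqrt h}{1+\sqrt h}.$$

Let $\mathcal H$ denote differentiation along the Hamiltonian flow of $h$. Then $\mathcal Hh=0$ and

$$\mathcal H(q\cdot P)=2K-q\cdot\nabla_qK-q\cdot\nabla U.$$

Since $\min\{|q|,1\}\le C\chi$, hypothesis (H3) provides a constant $L$ with $|q\cdot\nabla_qK|\le4L\chi K$ and $q\cdot\nabla U\ge2U/(1+L\chi)$. Substituting $U=h-K$ gives

$$\mathcal H(q\cdot P)\le4(1+L\chi)K-\frac{2h}{1+L\chi}.$$

Set $\ell=2L+L^2$ and define

$$A(h)=h(1+\sqrt h)^{2\ell},\qquad Q=\frac{A'(h)}{4(1+L\chi)}\;q\cdot P.$$

We have $hA'/A=1+\ell\chi\ge(1+L\chi)^2$, and therefore

$$\mathcal HQ\le A'K-\tfrac12A.\tag{6}$$

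Both $A$ and $Q$ are $C^2$ functions of $(q,P)$, including at the origin. Direct differentiation gives

$$|Q|\le CA,\qquad|\nabla_PA|+|\nabla_PQ|\le C\sqrt h\,(1+h)^\ell,\qquad|\nabla_P^2A|+|\nabla_P^2Q|\le C(1+h)^\ell.\tag{7}$$

Write $a(t)=\mathbf EA(h(t))$, so that $\mathbf E|q(t)|^2\le Ca(t)$. An upward jump of $k$ cannot increase $h$, and hence cannot increase $a$. In particular, $a(0)\le C$ for every choice of $k(0)\ge1$.

*Step 2: one level of the ramp.* Fix an integer $i$ with $e^i\le M$, and put $g_i=g(e^i)$. *Running level $i$ for a duration $d$* means raising $k$ from $e^{i-1}$ to $e^i$ according to $\dot k=\gamma k$, where $\gamma=1/d$. We always require $d\ge e^{-i/4}$. Thus $\beta=\gamma/\sqrt k\le2e^{-i/4}$.

During this level, the generator of $(q,P)$ is

$$\mathcal L=\sqrt k\,\mathcal H-\frac\gamma2P\cdot\nabla_P+\frac1{\sqrt k}F\cdot\nabla_P+\frac1{2k}\sum_jv_j(b_j\cdot\nabla_P)^2.$$

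Apply it to $\Psi=A+\beta Q$. By (6), (7) and $\dot\beta=-\gamma\beta/2$, the time derivative and the first two terms together contribute

$$-\gamma A'K+\gamma\mathcal HQ+O(\gamma\beta A)\le-\tfrac12\gamma A+C\gamma\beta A.$$

Since $|F|/\sqrt k\le C(k^{-1/2}+\sqrt h)$, the third term contributes at most $C(A+1/k)$. Since $|b_j|^2\le C(1+h)$, the fourth contributes at most $C(g_i+1/k)(1+A)$.

For $i$ at least some fixed $i_*$, we have $\Psi=(1+O(\beta))A\asymp A$. Hence

$$\frac d{dt}\mathbf E\Psi\le\left[-\frac\gamma2+C\gamma\beta+C(1+g_i)\right]\mathbf E\Psi+C(g_i+e^{-i}).$$

By Grönwall's inequality, when a fraction $\vartheta\in[0,1]$ of the level has elapsed,

$$a\le\exp\left\{-\frac\vartheta2+Ce^{-i/4}+C(1+g_i)\vartheta d\right\}\left[a_{\rm start}+C(g_i+e^{-i})\vartheta d\right].\tag{8}$$

Enlarge $i_*$ so that $\sum_{i\ge i_*}e^{-i/4}\le T$.

*Step 3: the holding phase.* Let $i_0=\lfloor\log\varepsilon^{-2}\rfloor$, which exceeds $i_*$ for small $\varepsilon$, and let $i_1=\lfloor\log M\rfloor$. Define

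$$d_i=2(T+R)\,\varepsilon/g_i,\qquad i_0\le i\le i_1.$$

These durations are nonincreasing. By (2) and the monotonicity of $g$, their sum is at least $2(T+R)$.

Call level $i$ *usable* if $d_i\ge e^{-i/4}$. The durations of the other levels total at most $Ce^{-i_0/4}\le C\sqrt\varepsilon$. The usable durations therefore total at least $T+R$.

The holding phase runs the usable levels in increasing order with durations $d_i$, jumps over the other levels, and stops at time $T+R$. Since $g_id_i\le C\varepsilon$ and $e^{-i}\le C\varepsilon^2$, inequality (8) gives, for each completed level,

$$a_{\rm end}\le e^{-1/3+Cd_i}(a_{\rm start}+C\varepsilon).$$

The elapsed durations total at most $T+R$. Consequently, after $r$ completed levels and throughout the next one,

$$a\le C\left(e^{-r/3}a_{\rm in}+\varepsilon\right),\tag{9}$$

where $a_{\rm in}$ is the value of $a$ on entering the phase.

*Step 4: the initial transient.* Suppose first that $d_{i_0}\le\sqrt\varepsilon$. Start the holding phase at time zero. At least $T/\sqrt\varepsilon-1$ levels are complete by time $T$, so (9) gives $a\le C\varepsilon$ on $[T,T+R]$.

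Otherwise $g_i\le g_{i_0}\le C\sqrt\varepsilon$ for all $i\le i_0$. In this case, first run the levels $i_*\le i<i_0$ with durations $e^{-i/4}$. This takes time at most $T$. If $a_i$ is the value of $a$ at $k=e^i$, then (8) gives

$$e^{i/2}a_i\le\exp\{Ce^{-i/4}\}\left[e^{(i-1)/2}a_{i-1}+C(\sqrt\varepsilon+e^{-i})e^{i/4}\right].$$

The product of the prefactors is bounded. So is the sum of the additive terms, because $\sqrt\varepsilon\,e^{i_0/4}\le1$. Thus $a_{i_0-1}\le Ce^{-i_0/2}\le C\varepsilon$. Now start the holding phase and apply (9). ∎

*Remark.* When all $w_j\ge0$, the bound $O(1/\log M)$ also holds for genuine spike trains. Replace the driving term of actuator $j$ in (1) by $dN_j$, where the $N_j$ are independent Poisson processes of rates $w_jk(t)$. A jump $b_j/\sqrt k$ of $P$ changes $1+h$ by at most a bounded factor. Taylor's formula and (7) then give (8) with $g_i=1$, and Steps 3 and 4 are unchanged.

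### Appendix B: Derivation of the lower bound (4)

**Theorem 2.** *Assume (H1) and one of (H2a), (H2b). Then the corresponding inequality in (4) holds for every noise law and every $M>1$.*

Fix a control, and write $\mu=\sum_j|\lambda_j|$ and $v=\sum_jv_j$. By (H1), there are $r_0,b_0>0$ such that $|b_j(q)|\ge b_0$ for all $j$ and all $|q|\le r_0$. A *box* is the product of a position ball contained in $\{|q|\le r_0\}$ and a momentum ball.

The first lemma limits the noise that can be injected while the state remains localised.

**Lemma 1.** *Suppose that $x(t_0)$ has a density bounded by $\Lambda$. Then $x(t)$ has a density bounded by $C\Lambda$ for $t_0\le t\le T+R$.*

*Suppose also that, for each $t$ in a measurable set $\mathcal T\subset[t_0,T+R]$, there is a box $B_t$ of volume at most $V$ with $\mathbf P(x(t)\in B_t)\ge3/4$. Let its momentum radius $\rho(t)$ be measurable in $t$. Then*

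$$\int_{\mathcal T}\frac{v(t)}{\rho(t)^2}\,dt\le C\,[1+\log(1+\Lambda V)].\tag{10}$$

*Proof.* We first regularise. Multiply $K$ and $F$ by a smooth cutoff in $x$ at a large radius, and use the cut-off $K$ in both Hamilton equations. Multiply each $b_j$ by such a cutoff in $q$ alone. The resulting drift $X$ has divergence bounded independently of the radius and the control, because only the passive force contributes to it.

Approximate the initial density in $L^1$ by smooth, compactly supported probability densities bounded by $2\Lambda$. By pathwise uniqueness and non-explosion, the approximating path laws converge in total variation. It suffices to treat the approximations, with $3/4$ replaced by $2/3$.

The fields $D_j=b_j(q)\cdot\nabla_p$ are divergence free and produce no Itô–Stratonovich correction. An equation with bounded coefficients and bounded spatial derivatives of all orders generates a smooth stochastic flow [15]. Here its Jacobian is $\exp\int\operatorname{div}X\,dt$. The density $f$ is the average of the initial density transported by this flow. It is therefore smooth, rapidly decreasing and bounded by $C\Lambda$. It satisfies

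$$\partial_tf=-\operatorname{div}(Xf)+\tfrac12\sum_jv_jD_j^2f.$$

Put

$$\Phi(f)=(f+V^{-1})\log(1+Vf)-f,\qquad u=\sqrt{f+V^{-1}}.$$

Then $0\le\Phi\le f\log(1+Vf)$ and $0\le f\Phi'-\Phi\le f$. Integration by parts gives

$$\frac d{dt}\int\Phi(f)=-\int(f\Phi'-\Phi)\operatorname{div}X-2\sum_jv_j\|D_ju\|_2^2.$$

It follows that

$$2\int_{t_0}^{T+R}\sum_jv_j\|D_ju\|_2^2\,dt\le\log(1+2\Lambda V)+C.\tag{11}$$

For $t\in\mathcal T$, consider the shear $\Sigma(q,p)=(q,\,p+3\rho(t)b_j(q)/b_0)$. It preserves volume and maps $B_t$ to a disjoint set, which has probability at most $1/3$. Since $|B_t|\le V$,

$$\|u\|_{L^2(B_t)}-\|u\circ\Sigma\|_{L^2(B_t)}\ge\sqrt{5/3}-\sqrt{4/3}>1/8.$$

Integrating along the shear gives $\|u\circ\Sigma-u\|_2\le(3\rho/b_0)\|D_ju\|_2$. Hence $\|D_ju\|_2^2\ge c/\rho^2$ for every $j$, and (10) follows from (11). ∎

The second lemma shows that an accurate position forces the momentum to be localised too. Given $\delta,\varepsilon>0$, call a time interval $J$ of length $\tau$ a *window* if

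$$\tau\le\delta,\qquad\tau\int_J\mu\,dt\le\delta,\qquad\tau^2\int_Jv\,dt\le\varepsilon.\tag{12}$$

Call it *good* if, in addition, $\int_J\mathbf E|q|^2dt\le\varepsilon\tau$.

**Lemma 2.** *There is a constant $\delta>0$ such that the following holds for $\varepsilon\le\delta^4$. For each good window $J$ there is an event $\Omega_J$, of probability at least $9/10$ and determined by the history up to the end of $J$, with these properties.*

1. *On $\Omega_J$, we have $x(t)\in B_t$ for all $t\in J$. Here the $B_t$ are deterministic boxes with position radius $C\sqrt\varepsilon$ and momentum radius $C\sqrt\varepsilon/\tau$.*
2. *Under (H2b), the state at the end of $J$, conditioned on $\Omega_J$, has a density bounded by $C\tau^{-2n}$.*

*Proof.* In this proof the constants do not depend on $\delta$. Write $t=t_J+\tau s$ with $s\in[0,1]$, and put $P=\tau p$ and $Z_j(s)=\tau\int_{t_J}^t\sqrt{v_j}\,dW_j$. Then

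$$q'=G(q)P,\qquad dP=\Gamma(s,q,P)\,ds+\sum_jb_j(q)\,dZ_j,$$

where

$$\Gamma=-\nabla_qK(q,P)+\tau^2F(q,P/\tau)+\tau^2\sum_j\lambda_jb_j(q).$$

By (12), $\int_0^1\tau^2\mu\,ds\le\delta$. Since $q$ is $C^1$,

$$\int b_j(q)\,dZ_j=\big[b_j(q)Z_j\big]-\int Z_j\,\nabla b_j(q)\,G(q)P\,ds.\tag{13}$$

Thus the equation can be solved path by path, as a function of $x(t_J)$ and $Z$. Define

$$\Omega_J=\left\{\int_0^1|q|^2ds\le20\varepsilon,\quad\sup_s|Z(s)|^2\le80\varepsilon\right\}.$$

Markov's and Doob's inequalities give $\mathbf P(\Omega_J)\ge9/10$. We now consider paths in this event.

*Step 1: every such path is slow.* Let $s_*$ maximise $\int_0^s(|q|^2-40\varepsilon)$ over $s\in[0,1]$. Then $s_*\le1/2$, and

$$\int_{s_*}^{s_*+r}|q|^2ds\le40\varepsilon r\qquad(0<r\le1/2).\tag{14}$$

In particular, $|q(s_*)|^2\le40\varepsilon$.

Let $\theta\le1/2$ be a small constant, chosen before $\delta$. Suppose that $\nu=|P(s_*)|\ge\delta/\theta$, and take $r=\min\{1/2,\theta/\nu\}$. As long as $|P-P(s_*)|\le\nu$ on $[s_*,s_*+r]$, the position travels a distance at most $C\theta$. Equation (13) then gives

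$$|P-P(s_*)|\le C(\nu^2r+\tau^2+\tau\nu r+\delta+\sqrt\varepsilon)\le C\theta\nu.$$

For small $\theta$, continuity extends this bound to the whole interval. Hence $q'=q'(s_*)+O(\theta\nu)$, and $|q(s)|\ge c\nu(s-s_*)-C\sqrt\varepsilon$.

By (14), $\nu r\le C\sqrt\varepsilon\le C\delta^2$. But $\nu r=\min\{\nu/2,\theta\}\ge\delta$, which is a contradiction for small $\delta$. Therefore $|P(s_*)|\le C\delta$.

Now integrate forwards and backwards from $s_*$. As long as $|q|,|P|\le\sqrt\delta$, the same estimates give $|P|\le C\delta$, and then $|q|\le C\delta$. By continuity,

$$|q|+|P|\le C\delta\quad\text{on }[0,1].\tag{15}$$

*Step 2: comparison of two paths.* Let $\Delta$ denote the difference between two such paths. Put

$$Y=\sup(|\Delta q|+|\Delta P|),\qquad Y_0=\sup|\Delta Z|.$$

In the region (15), the Lipschitz constant of $\Gamma(s,\cdot)$ has integral at most $C\delta$. By (13), the expression $\int_0^sb_j(q)\,dZ_j-b_j(0)Z_j(s)$ is $C\delta$-Lipschitz in $(q,P,Z)$ for the supremum norm. Consequently

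$$\begin{aligned}\Delta P(s)&=\Delta P(0)+\sum_jb_j(0)\Delta Z_j(s)+O\big(\delta(Y+Y_0)\big),\\ \Delta q(s)&=\Delta q(0)+G(0)\int_0^s\Delta P+O(\delta Y).\end{aligned}\tag{16}$$

Since $Y_0\le C\sqrt\varepsilon$, we obtain

$$\Delta q(s)=\Delta q(0)+sG(0)\Delta P(0)+O(\delta Y+\sqrt\varepsilon).$$

The $L^2$ norm of $\Delta q$ is at most $C\sqrt\varepsilon$, and the $L^2$ norm of an affine function controls its coefficients. Thus $|\Delta q(0)|+|\Delta P(0)|\le C(\delta Y+\sqrt\varepsilon)$.

By (16), the same bound holds for $Y$. Hence $Y\le C\sqrt\varepsilon$ for small $\delta$. Centring the boxes on any one fixed path in $\Omega_J$ proves part 1. By (15), their position balls lie in $\{|q|\le r_0\}$.

*Step 3: the density bound.* Assume (H2b). Number the actuators so that the matrix $\mathsf b=[b_1(0),\dots,b_n(0)]$ is invertible, and put $\varsigma=\sqrt{v_0\tau^3}$.

In law, each $Z_j$ is $\varsigma$ times a Brownian motion plus an independent Gaussian process. The functions $1$ and $\sqrt3(2s-1)$ are orthonormal on $[0,1]$. We may therefore write

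$$Z_j(s)=Z_j^\circ(s)+\varsigma\left[s\,\zeta_j+\sqrt3(s^2-s)\,\omega_j\right]\qquad(j\le n),$$

and $Z_j=Z_j^\circ$ for $j>n$. Here $(\zeta,\omega)$ is standard Gaussian in $\mathbb R^{2n}$ and independent of $(x(t_J),Z^\circ)$.

Fix $(x(t_J),Z^\circ)$, and compare two values of $(\zeta,\omega)$ that give paths in $\Omega_J$. The initial differences vanish, so (16) gives $Y\le CY_0$. Up to errors $O(\delta\varsigma(|\Delta\zeta|+|\Delta\omega|))$, it also gives

$$\Delta P(1)=\varsigma\,\mathsf b\,\Delta\zeta,\qquad\Delta q(1)=\varsigma\,G(0)\,\mathsf b\left(\frac{\Delta\zeta}2-\frac{\Delta\omega}{\sqrt{12}}\right).$$

For small $\delta$, it follows that $|\Delta q(1)|+|\Delta P(1)|\ge c\varsigma(|\Delta\zeta|+|\Delta\omega|)$.

The values of $(\zeta,\omega)$ whose paths lie in $\Omega_J$ and end in a given ball of radius $r$ thus form a set of diameter at most $Cr/\varsigma$. This set has probability at most $C(r/\varsigma)^{2n}$. Averaging over $(x(t_J),Z^\circ)$, the density conditioned on $\Omega_J$ is at most $C\varsigma^{-2n}$ in the variables $(q,P)$. In the variables $(q,p)$ it is at most $C\tau^n\varsigma^{-2n}\le C\tau^{-2n}$. ∎

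*Proof of Theorem 2.* Fix $\delta$ as in Lemma 2. Suppose that $\mathcal E[\eta]\le R\varepsilon/2$, where $\varepsilon>0$ is below a sufficiently small constant. It suffices to show that $\varepsilon_M\le C\varepsilon$ under (H2a), and that $1/I_M\le C\varepsilon$ under (H2b).

*Step 1: partition.* Divide $[T,T+R]$ into consecutive windows, each as long as (12) permits. There are finitely many, since $\mu$ and $v$ are bounded. Except possibly for the last, each attains equality in one of the conditions (12). The windows that are not good have total length at most $\mathcal E[\eta]/\varepsilon\le R/2$.

The boxes of a good window have volume $C(\varepsilon/\tau)^n$. Under (H2a), the density bound in Lemma 1 forces this volume to be at least $c$. Under (H2b), the last condition in (12) gives $v_0\tau^3\le\varepsilon$. Thus every good window has length at most

$$\bar\tau=C\varepsilon\quad\text{under (H2a)},\qquad\bar\tau=(\varepsilon/v_0)^{1/3}\quad\text{under (H2b)}.$$

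For small $\varepsilon$, we have $\bar\tau<\min\{\delta,R/4\}$. Retain only the good windows, omitting the last window of the partition. Their total length is at least $R/4$, and each attains equality in the second or third condition of (12).

*Step 2: the entropy budget.* Put $\tau_0=\bar\tau$ under (H2a), and $\tau_0=\sqrt{\delta/(4m)}$ under (H2b). For small $\varepsilon$, we have $\bar\tau\le\tau_0\le1$ in both cases. Let $\tau_i=2^{-i}\tau_0$, and assign a retained window to class $i\ge0$ if $\tau_{i+1}<\tau\le\tau_i$. Define its cost by

$$\pi(J)=\frac{\tau^2}{\varepsilon}\int_Jv\,dt\le1.$$

Let $\Pi_i$ be the total cost of class $i$. We claim that

$$\Pi_0+\dots+\Pi_N\le C(N+1)\qquad\text{for every }N\ge0.\tag{17}$$

The boxes of all classes up to $N$ have volume at most $C2^{nN}$. Under (H2a), the claim is Lemma 1 with $t_0=0$, applied to the union of these windows.

Under (H2b), let $J_0$ be the earliest retained window of class at most $N$, and condition on $\Omega_{J_0}$. After $J_0$, the conditioned process still solves (1). By Lemma 2, it starts from a density bounded by $C4^{nN}$. Every later box has conditional probability at least $8/10$. Lemma 1 therefore bounds the total cost of the later windows by $C(N+1)$, and $J_0$ costs at most one. This proves (17).

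Summation by parts in (17) shows that

$$\sum_i\Pi_i\,y_i\le C\sum_iy_i\qquad\text{for every sequence }y_i\downarrow0.\tag{18}$$

*Step 3: converting cost into time.* A window with equality in the third condition of (12) has cost one. By (18), the total length of such windows is at most

$$\sum_i\Pi_i\min\{\tau_i,\bar\tau\}\le C\sum_i\sqrt{\tau_i\bar\tau}\le C\sqrt{\bar\tau}.$$

For small $\varepsilon$ this is at most $R/8$. Hence the retained windows with $\tau\int_J\mu=\delta$ have total length at least $R/8$.

Consider one of these in class $i$, and put $k_i=\delta/(m\tau_i^2)$. Some $|\lambda_j|$ has average at least $k_i$ on this window, so $k_i\le M$. Jensen's inequality gives $\int_Jv\,dt\ge\tau S_M(k_i)$. Since $\tau^2k_i\ge\delta/(4m)$, we obtain

$$\tau\le C\varepsilon\,\pi(J)/g(k_i).$$

Apply (18) with $y_i=1/g(k_i)$ when $k_i\le M$, and $y_i=0$ otherwise. As $k_i=4^ik_0$ and $g$ is nondecreasing,

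$$\frac R8\le C\varepsilon\sum_{k_i\le M}\frac1{g(k_i)}\le C\varepsilon\int_{k_0/4}^M\frac{d\lambda}{S_M(\lambda)}.$$

Under (H2b), $k_0/4=1$, and so $1/I_M\le C\varepsilon$. Under (H2a), $k_0/4=c\varepsilon^{-2}$. For a sufficiently large constant $C_1$ we then have

$$C_1\varepsilon\int_{(C_1\varepsilon)^{-2}}^M\frac{d\lambda}{S_M(\lambda)}\ge1.$$

By the definition (2), this means that $\varepsilon_M\le C_1\varepsilon$. ∎
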